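\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}

\title{A Square-Root Law for Depth Selection:\\ Deep ReLU Nets versus All Shallow Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow nets, kernel machines and sparse expansions represent a data feature as a sum of $K$ simple functions. Deep ReLU nets are known to imitate such a sum with about $K$ parameters, and to do better on special features. We prove that they do better on every such sum. It is approximated uniformly by a net with bounded weights, width $N$ and depth $L$ as soon as $NL^2\geq K$, up to factors polynomial in the dimension and in the logarithms of the size and the accuracy. In particular, about $\sqrt K$ parameters suffice, and depth doubles the shallow approximation exponent of each individual H\"older function. The resulting depth-parameter trade-off is optimal. The depth-width trade-off is optimal under the non-uniform strong exponential time hypothesis. We deduce the optimal approximation exponent for variation spaces along the whole trade-off, show that every fully connected net of moderate depth with $S$ weights can be replaced by one with about $S^{3/4}$ weights, and obtain generalization bounds for empirical risk minimization.
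\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} learning schemes produce an estimator of one form: a linear combination of $K$ simple functions. These are neurons for shallow nets, kernel translates for kernel methods, and waves or splines for sparse expansions. We call such estimators shallow models. Deep learning composes simple functions instead of adding them, and a basic task of its theory is to say what is gained in this way.

Han, Yu, Lin and Zhou \cite{Han} divided this task into three problems: to identify the features that deep nets can extract, to select the depth, and to bound the generalization error. They pointed out that existing results tie each feature to its own depth. They then showed, for smooth, sparse polynomial and group-structured features, that many pairs $(L,n)$ of depth and parameter number give the same accuracy.

Much has been learned since the first separations between depths \cite{Eldan,Telgarsky}. For example, all adjacent depths have been separated on specially designed functions and distributions \cite{Safran}. Very deep nets approximate H\"older and Sobolev balls with the square root of the classical number of parameters \cite{Yarotsky,YZ,Lu,Siegel23}, and the exact order for H\"older balls and bounded weights was found recently \cite{Nagler}.

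These results, however, concern either a designed function or the worst case of a smoothness class. For a general feature, the available guarantee is that a deep net can copy a shallow model term by term \cite{Hanin,BGKP,Daub}, which saves nothing. Thus it has been unclear whether the benefit of depth is a property of certain features or a general law. Even for spectral Barron functions, the question whether very deep nets have a faster rate was recently posed as open \cite{MaYang}.

Our first purpose is to prove the general law. We show that any shallow model with $K$ terms is reproduced by a deep ReLU net with about $K/L$ parameters, for every depth $L$ up to about $\sqrt K$. No relation between the terms is assumed. For shallow ReLU nets, no bound on the weights is assumed either. Our second purpose is to show that this law is optimal and that it carries over to generalization.

The analysis leads to three findings. The first is that depth helps for each individual feature. If shallow nets approximate a H\"older function at the rate $n^{-\alpha}$, then deep nets approximate the same function at the rate $n^{-2\alpha}$, up to logarithms. The second is an exchange rate between depth and width. A net of width $N$ and depth $L$ is worth $NL^2$ shallow neurons, and under a standard complexity hypothesis it is not worth more. The third is that no family of fully connected nets of bounded depth and polynomially bounded weights is ever optimal. Whatever polynomial rate it attains on a function, deeper nets attain a strictly better one.

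The paper is organized as follows. Section II introduces deep nets and reviews the known trade-offs. Section III treats shallow models, and Section IV treats composite features. Section V gives the generalization bounds, and Section VI concludes. The proofs are in the appendices.

\section{Depth and Parameters in Feature Extraction}

Let $\mathbb I^d=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. A ReLU net with depth $L$ and widths $d_1,\dots,d_L$ is a function
\begin{equation}\label{net}
 h(x)=\vec a\cdot\vec h_L(x)+a_0,\quad
 \vec h_\ell=\sigma(W_\ell\vec h_{\ell-1}+\vec b_\ell),
\end{equation}
where $\vec h_0(x)=x$, $d_0=d$ and $W_\ell$ is a $d_\ell\times d_{\ell-1}$ matrix. Its width is $\max_{\ell\geq1}d_\ell$. We count every nonzero weight and threshold as a parameter, whether it is fixed, shared or tunable. This is stricter than the count in \cite{Han}.

A net is \emph{bounded} if all its parameters lie in $[-2,2]$. Let $\mathcal H_{n,L}$ be the set of bounded nets with at most $n$ parameters and depth at most $L$. Logarithms are to base $2$, $\|\cdot\|_\infty$ is the uniform norm on $\mathbb I^d$, and $\di t$ is the distance from $t$ to the nearest integer.

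\subsection{Capacity measurements of deep nets}

We use the pseudo-dimension $\mathrm{Pdim}$ and the covering number $\mathcal N(\varepsilon,\cdot)$ in the uniform norm. The next lemma is a standard consequence of \cite{BHLM}; see Appendix C.

\begin{lemma}\label{capacity}
For $V\geq1$, let $\mathcal G_V$ be the set of nets (\ref{net}), with arbitrary real parameters, such that $nL\log(2n)\leq V$. Then $\mathrm{Pdim}(\mathcal G_V)\leq C_dV$. Moreover, for $0<\varepsilon\leq1/2$,
$$
 \log\mathcal N(\varepsilon,\mathcal H_{n,L})\leq Cn\big(L\log(2nd)+\log(1/\varepsilon)\big),
$$
where $C$ is an absolute constant.
\end{lemma}

So the capacity of a deep net is at most about $nL$, while that of a shallow model is about $K$. This leaves room for a trade-off $nL\approx K$. The difficulty is computational: a net with $\sqrt K$ neurons would have to evaluate $K$ unrelated nonlinear functions.

\subsection{Limitations of the known trade-offs}

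Table \ref{known} lists the closest results.

\begin{table}[!h]
\caption{Parameters of deep ReLU nets, up to logarithms and factors depending on $d$}\label{known}
\centering
\begin{tabular}{|l|l|l|}
\hline Ref. & Target & Parameters\\
\hline \cite{Hanin} & Shallow net, $K$ neurons & $K$\\
\hline \cite{Daub} & Univariate spline, $K$ knots & $K$\\
\hline \cite{BGKP} & $K$ terms of an affine system & $K$\\
\hline \cite{VYSwidth} & Fixed depth, equal widths, $S$ weights & $S$\\
\hline \cite{Lu,Nagler} & H\"older ball of entropy $K$ & $\sqrt K$\\
\hline \cite{VYSmem} & Labels of $K$ separated points & $\sqrt K$\\
\hline Here & Shallow model, $K$ terms & $\sqrt K$\\
\hline Here & Fixed depth, any widths, $S$ weights & $S^{3/4}$\\
\hline
\end{tabular}
\end{table}

The earlier square-root results rest on bit extraction \cite{BMM}. The net locates its input in a partition and reads a few entries of a stored table. This works when the value of the target depends on a few entries only. In a shallow net or a kernel machine, all $K$ terms may contribute at each point, and a table of local values can be far larger than $K$. In the trade-off of \cite{Han}, depth lowers the cost of the product-gate, but each term of the expansion still costs a parameter.

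\section{Depth Selection for Extracting a Shallow Feature}

In this section we describe the features, present our main tool, and state the trade-off and its optimality. Table \ref{notation} collects the symbols.

\begin{table}[!h]
\caption{Notations}\label{notation}
\centering
\begin{tabular}{|l|l|}
\hline $L$: depth & $n$: number of parameters\\
\hline $N$: width index & $K$: number of shallow terms\\
\hline $R$: scale of a feature & $m$: sample size\\
\hline $w$: width of a program & $\Lambda$: length of a program\\
\hline
\end{tabular}
\end{table}

\subsection{Data features}

For $s\in\mathbb N$, let $\mathcal S_{K,s}$ be the set of shallow nets
$$
 h(x)=\sum_{j=1}^Ka_j\,\sigma(\omega_j\cdot x+t_j)^s
$$
with arbitrary $a_j,t_j\in\mathbb R$ and $\omega_j\in\mathbb R^d$. Of the target we need only a modulus of continuity.

\begin{definition}
Let $0<v\leq1$ and $R\geq1$. A function $f$ on $\mathbb I^d$ is $(v,R)$-smooth if $\|f\|_\infty\leq1$ and $|f(x)-f(x')|\leq R\|x-x'\|_\infty^v$ for all $x,x'$.
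\end{definition}

To cover other shallow models, we use the following class of building blocks.

\begin{definition}\label{elementary}
A function $\phi$ is elementary of order $q$ and scale $R\geq1$ if it is the last term of a sequence $\phi_1,\dots,\phi_q$ in which each $\phi_i$ is either

(i) a polynomial of degree at most $q$ in $x,\phi_1,\dots,\phi_{i-1}$ with coefficients in $[-R,R]$, or

(ii) one of the functions $\sigma(t)$, $\cos t$, $e^{-|t|}$, $1/(1+|t|)$, $\sqrt{|t|}$, applied to an earlier term.

Let $\Sigma_{K,q,R}$ be the set of linear combinations of $K$ such functions with coefficients in $[-R,R]$.
\end{definition}

Examples, with order independent of $d$, are ReLU neurons, Fourier features, Gabor atoms, and Gaussian and Laplace kernels with arbitrary centers and shape matrices. Logistic and $\tanh$ neurons are included because $1/(1+e^{-t})=e^{-\sigma(-t)}/(1+e^{-|t|})$. So are neurons applied to polynomial features of bounded degree, as in \cite{Han}. Different types may be mixed in one sum.

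\subsection{A sum-gate for deep ReLU nets}

Our main tool is a gate that adds many Boolean functions at once.

\begin{definition}
A program of width $w$ and length $\Lambda$ on $\{0,1\}^\nu$ consists of a schedule $i_1,\dots,i_\Lambda\in\{1,\dots,\nu\}$ and maps $\tau_{t,0},\tau_{t,1}$ of $\{1,\dots,w\}$ into itself, $t=1,\dots,\Lambda$. On input $y$, it starts in state $1$ and applies $\tau_{t,y_{i_t}}$ at step $t$. Its value is $1$ if it ends in state $1$, and $0$ otherwise.

A $(p,\beta)$-reader for a map $y:\mathcal X\to\{0,1\}^\nu$ is a bounded net of width $p$, with $\mathcal O(p)$ parameters per layer, that behaves as follows on each $x\in\mathcal X$. It produces $y_{i_1}(x),\dots,y_{i_\Lambda}(x)$ in this order, spending at most $\beta$ layers on each, and it can be continued to repeat this cycle any number of times.
\end{definition}

These programs are the oblivious branching programs of complexity theory.

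\begin{lemma}\label{sumgate}
Let $K=NGk$ with $N,G,k\in\mathbb N$. Let $g_1,\dots,g_K$ be computed by programs of width $w$ with a common schedule of length $\Lambda$, and let $y$ have a $(p,\beta)$-reader for this schedule. For any $a_1,\dots,a_K\in\mathbb R$ and $0<\eta<1$, there is a bounded net $\psi$ with values in $[0,1/2]$ such that
$$
 \Big|\psi(x)-\Big\langle\sum_{j=1}^Ka_jg_j(y(x))\Big\rangle\Big|\leq\eta,\qquad x\in\mathcal X.
$$
It has width $p+\mathcal O(Nw)$, $\mathcal O(p+Nw^2)$ parameters per layer, and depth
\begin{equation}\label{gatedepth}
 \mathcal O\big(G\Lambda\beta+k\Lambda\log(2wK/\eta)\big).
\end{equation}
\end{lemma}

The proof is given in Appendix A. A program is a product of constant matrices selected by input bits. By the Chinese remainder theorem, one product of integer matrices runs $k$ programs, one modulo each of $k$ coprime numbers. Decoding a single product would cost as much as running its $k$ programs. But the products can be added before they are decoded, and one triangle wave then decodes all of them. For this reason $G$ and $k$ are added in (\ref{gatedepth}), although they are multiplied in $K$.

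Packing by residues and the use of branching programs are familiar in homomorphic encryption \cite{SV,BV}. The triangle wave is due to Telgarsky \cite{Telgarsky}.

\subsection{Depth selection for shallow models}

For $0<\varepsilon\leq1/2$, put $\lambda=d\log(2KR/\varepsilon)$. The following two theorems are our main results.

\begin{theorem}\label{shallow}
Let $f$ be $(v,R)$-smooth and $h\in\mathcal S_{K,s}$. For each integer $1\leq N\leq K$, there is a bounded ReLU net $\tilde h$ with
\begin{equation}\label{size}
 \mbox{width}\leq d+CN,\quad L\leq\lambda^C\sqrt{K/N},\quad n\leq\lambda^C\sqrt{KN}
\end{equation}
such that
$$
 \|f-\tilde h\|_\infty\leq\|f-h\|_\infty+\varepsilon,
$$
where $C$ depends only on $s$ and $v$.
\end{theorem}

\begin{theorem}\label{dictionary}
Let $h\in\Sigma_{K,q,R}$. For each integer $1\leq N\leq K$, there is a bounded ReLU net $\tilde h$ satisfying (\ref{size}) and $\|h-\tilde h\|_\infty\leq\varepsilon$, where $C$ depends only on $q$.
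\end{theorem}

The proofs are given in Appendix B. Up to powers of $\lambda$, (\ref{size}) reads
\begin{equation}\label{law}
 nL\approx K,\qquad NL^2\approx K.
\end{equation}
The choice $N=K$ corresponds to term-by-term imitation. The choice $N=1$ gives a net of width $d+C$ with about $\sqrt K$ neurons and parameters. The overhead is polynomial in $d$, so there is no curse of dimensionality in the simulation. The saving is quadratic whenever $\lambda=K^{o(1)}$.

For instance, \cite{VYSmem} showed that about $\sqrt m$ parameters can memorize $m$ samples. Theorem \ref{dictionary} shows that about $\sqrt m$ parameters reproduce, at every point of $\mathbb I^d$, a Gaussian kernel ridge estimator trained on them, provided its bandwidth and regularization parameter are at least $m^{-\mathcal O(1)}$.

Taking $N=1$, $\varepsilon=K^{-\alpha}/2$ and $\sqrt K$ equal to $L$ divided by a large power of $\log L$ in Theorem \ref{shallow}, we get a statement about individual features.

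\begin{corollary}\label{double}
Let $f$ be $(v,R)$-smooth and $\alpha>0$, and suppose that $\inf_{h\in\mathcal S_{K,s}}\|f-h\|_\infty=\mathcal O(K^{-\alpha})$. Then bounded ReLU nets of width $d+C$ and depth $L$ approximate $f$ uniformly within $L^{-2\alpha}(\log L)^{\mathcal O(1)}$ as $L\to\infty$.
\end{corollary}

\subsection{Optimality of the trade-off}

The first relation in (\ref{law}) matches the capacity bound. The second does not, since a fully connected net has capacity about $N^2L^2$. For H\"older balls this larger quantity does govern the error \cite{Lu,Nagler}. For shallow models it cannot, unless the following hypothesis fails. It is the non-uniform form of the strong exponential time hypothesis of \cite{IP}.

\begin{assumption}\label{seth}
For each $\gamma>0$ there is a $\kappa$ such that no Boolean circuits of size $\mathcal O(2^{(1-\gamma)\nu})$ decide the satisfiability of CNF formulas with $\nu$ variables and at most $\kappa$ literals per clause.
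\end{assumption}

\begin{theorem}\label{lower}
(a) Let $d=1$ and $K\geq2$. There is a $(1,K)$-smooth $h\in\mathcal S_{K,1}$ such that each ReLU net $\tilde h$ with arbitrary real parameters and $\|h-\tilde h\|_\infty<1$ satisfies $nL\log(2n)\geq cK$. Here $c>0$ is an absolute constant.

(b) Suppose that Assumption \ref{seth} holds, and let $0<\theta<1$. For infinitely many $K$, there is an $h\in\mathcal S_{K,1}$ with parameters in $\{-1,0,1\}$ and $d\leq(\log K)^{\mathcal O_\theta(1)}$ that has the following property. Each ReLU net $\tilde h$ of depth $L$ with $U$ hidden neurons, parameters in $[-K,K]$ and $\|h-\tilde h\|_\infty\leq1/4$ satisfies $UL\geq K^{1-\theta}$. In particular, its width $N$ satisfies $NL^2\geq K^{1-\theta}$.
\end{theorem}

The proof is given in Appendix C. Assumption \ref{seth} is used nowhere else.

The trade-off is also optimal on the natural target class of shallow nets. Let $\mathbb B^d$ be the unit ball. Let $\mathcal V_s$ be the set of functions $\int\sigma(\omega\cdot x+t)^sd\mu(\omega,t)$ on $\mathbb B^d$, where $\mu$ is a signed measure on $\mathbb S^{d-1}\times[-2,2]$ of total variation at most $1$. This is the unit ball of the variation space, which for $s=1$ is also called the Barron space. Its shallow approximation exponent is \cite{SiegelXu,SiegelZ}
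$$
 \alpha_s=\frac12+\frac{2s+1}{2d}.
$$

\begin{corollary}\label{variation}
Let $d\geq2$. There are constants $c,C_1,C_2>0$ depending only on $d$ and $s$ such that, for $n\geq4$ and $(\log n)^{C_1}\leq L\leq n$,
$$
 \frac{c}{(nL\log^2n)^{\alpha_s}}\leq
 \sup_{f\in\mathcal V_s}\inf_{h\in\mathcal H_{n,L}}\|f-h\|_{L^\infty(\mathbb B^d)}
 \leq\frac{(\log n)^{C_2}}{(nL)^{\alpha_s}}.
$$
The lower bound also holds for nets with arbitrary real parameters.
\end{corollary}

The proof is given in Appendix C. Thus the best exponent of deep ReLU nets on $\mathcal V_1$ is $1+3/d$, exactly twice the shallow one, and it requires depth $n^{1-o(1)}$.

\section{Depth Selection in Extracting Composite Features}

A composite feature is obtained by stacking shallow models. If boundedly many values pass between the stages, Theorem \ref{dictionary} can be applied to each stage, and the square-root law persists. In general the stages have arbitrary sizes, and we are led to a net (\ref{net}) with arbitrary widths. The next theorem shows that no choice of widths escapes a polynomial saving.

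\begin{theorem}\label{composite}
Let $h$ be a ReLU net of depth $L_0$ with parameters in $[-R,R]$, $R\geq1$. Let $S=\sum_{\ell=0}^{L_0}d_\ell d_{\ell+1}$, with $d_{L_0+1}=1$, be its number of weights, zero or not. For $0<\varepsilon\leq1/2$, put $\lambda_0=dL_0\log(2RS/\varepsilon)$. There is a bounded ReLU net $\tilde h$ with
$$
 \mbox{width}\leq\lambda_0^C,\qquad \mbox{depth}\leq\lambda_0^CS^{3/4},\qquad\|h-\tilde h\|_\infty\leq\varepsilon,
$$
where $C$ is an absolute constant.
\end{theorem}

The proof is given in Appendix D. The net $\tilde h$ has $S^{3/4}\lambda_0^{\mathcal O(1)}$ weights even when zeros are counted. Vardi, Yehudai and Shamir \cite{VYSwidth} proved that a net of width $N$ and depth $L_0$ is approximated, with high probability over the input, by a narrow net with about $N^2L_0^2$ weights. Theorem \ref{composite} shows that narrowing can lower the number of weights by a power, with uniform error and bounded parameters. It has the following immediate consequence.

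\begin{corollary}\label{never}
Let $f$ be any function on $\mathbb I^d$ and $\alpha>0$. Suppose that, for each $S$, $f$ is approximated uniformly within $\mathcal O(S^{-\alpha})$ by a fully connected ReLU net with at most $S$ weights, depth $S^{o(1)}$ and parameters bounded by $\exp(S^{o(1)})$. Then bounded fully connected nets with at most $S$ weights approximate $f$ uniformly within $S^{-4\alpha/3+o(1)}$.
\end{corollary}

Hence, if the best approximation exponent of a function by fully connected nets is finite and positive, such nets of depth $S^{o(1)}$ never attain it. In this sense depth is necessary for every feature.

\section{Generalization Capability of Deep Nets}

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-1,1]$. Write $f_\rho$ for the regression function, $\|\cdot\|_\rho$ for the $L^2$ norm of the marginal distribution, and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Let $\pi$ be the truncation to $[-1,1]$. We consider empirical risk minimization:
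\begin{equation}\label{erm}
 f_{D,n,L}\in\arg\min_{f\in\pi\mathcal H_{n,L}}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.
\end{equation}

\begin{theorem}\label{learning}
Let $1\leq N\leq K\leq m$. Let $n$ and $L$ be the integer parts of the bounds in Theorem \ref{dictionary} with $\varepsilon=1/(2m)$. Then
\begin{align*}
 \mathbf E\{\mathcal E(f_{D,n,L})-\mathcal E(f_\rho)\}
 \leq{}&4\inf_{h\in\Sigma_{K,q,R}}\|h-f_\rho\|_\rho^2\\
 &+\frac Km\big(d\log(4Rm)\big)^{C},
\end{align*}
where $C$ depends only on $q$.
\end{theorem}

The proof is given in Appendix E. The bound does not depend on $N$. Thus all depths along the trade-off, from polylogarithmic to about $\sqrt K$, have the same guarantee. Each of them competes with all shallow models in $\Sigma_{K,q,R}$ at once, without knowing the activation or the kernel.

If $f_\rho\in\mathcal V_s$ and the inputs lie in $\mathbb B^d$, the choice $K=\lceil m^{1/(2\alpha_s+1)}\rceil$ gives the rate $m^{-\frac{d+2s+1}{2d+2s+1}}$ up to logarithms. For $s=1$ this is the minimax rate found in \cite{Parhi}. Here it is attained with about $m^{d/(4d+6)}$ parameters instead of $m^{d/(2d+3)}$.

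\section{Conclusion}

We proved that the trade-off between depth and parameters holds for every shallow model in a broad class, and that it takes the optimal form $nL\approx K$. We derived the doubling of individual approximation exponents, the optimal exponent for variation spaces, a polynomial saving for all fully connected nets of moderate depth, and generalization bounds.

The results have limits. The powers of $\lambda$ are not optimized. The weights are bounded but carry about $L$ bits each, which a counting argument shows to be unavoidable, and we do not claim that gradient methods find them. The optimality of $NL^2\approx K$ is conditional. Finally, we do not know whether $3/4$ can be replaced by $1/2$ in Theorem \ref{composite}, or whether a polynomial saving holds there when $S$ counts only nonzero weights.

\section*{Appendix A: Proof of Lemma \ref{sumgate}}

Throughout the appendices, a register is a neuron that holds a nonnegative number. It is copied to the next layer with one parameter. A bounded net multiplies it by $A\geq1$ in $\lceil\log A\rceil$ layers.

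\begin{lemma}\label{wave}
(a) For $r\in\mathbb N$, a bounded net of width $2$ and depth $\mathcal O(r)$ computes $\di{2^ru}$ for $u\in[0,1]$. Its values lie in $[0,1/2]$ for all real $u$.

(b) Let $1\leq i\leq b$ and $0<\delta\leq1/2$. A bounded net of width $2$ and depth $\mathcal O(b+\log(1/\delta))$ computes the $i$-th binary digit of each $u\in[0,1)$ with $\di{2^bu}\geq\delta$.
\end{lemma}

\begin{IEEEproof}
The map $T(u)=\sigma(2\sigma(u)-2\sigma(2u-1))$ sends $\mathbb R$ into $[0,1]$ and equals $2\di u$ on $[0,1]$. Since $\di{2\di t}=\di{2t}$, its $(r+1)$-st iterate equals $2\di{2^ru}$ on $[0,1]$. This proves (a).

For (b), let $e=\di{2^{i-1}u+3/4}-1/4$. By (a), applied to $u/2+3\cdot2^{-i-2}\in[0,1]$, we can compute $\sigma(e)$. The number $|e|$ is the distance from $2^{i-1}u$ to $\frac12\mathbb Z$, so $|e|\geq2^{-b}\delta$. Also, $e>0$ exactly when the digit is $1$. Hence the digit equals $1-\sigma(1-2^b\delta^{-1}\sigma(e))$.
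\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{sumgate}]
Divide the functions into $NG$ groups of size $k$. Write them as $g_{l,j}$, with coefficients $a_{l,j}$, for $l\leq NG$ and $j\leq k$. Let $T^{l,j}_{t,c}$ be the $w\times w$ zero-one matrix of the map $\tau_{t,c}$ in the program of $g_{l,j}$. Then $g_{l,j}(y)$ is the $(1,1)$ entry of $T^{l,j}_{\Lambda,y_{i_\Lambda}}\cdots T^{l,j}_{1,y_{i_1}}$.

\emph{Packing.} Let $Q_j$ be the least power of the $j$-th prime that is at least $K/\eta$, and let $Q=Q_1\cdots Q_k$. The $j$-th prime is at most $(j+1)^2$, so
\begin{equation}\label{logQ}
 \log Q=\mathcal O(k\log(2K/\eta)).
\end{equation}
By the Chinese remainder theorem, there are matrices $M^l_{t,c}$ with entries in $\{0,\dots,Q-1\}$ such that $M^l_{t,c}\equiv T^{l,j}_{t,c}\pmod{Q_j}$ for all $j$. Let $Z_l(y)$ be the $(1,1)$ entry of $M^l_{\Lambda,y_{i_\Lambda}}\cdots M^l_{1,y_{i_1}}$. It is an integer with
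\begin{equation}\label{congruence}
 0\leq Z_l(y)\leq(wQ)^\Lambda,\quad Z_l(y)\equiv g_{l,j}(y)\!\!\pmod{Q_j}.
\end{equation}

Choose integers $c_{l,j}$ with $|a_{l,j}-c_{l,j}/Q_j|\leq\eta/K$. Let $\gamma_l\in[0,1)$ be the fractional part of $\sum_jc_{l,j}/Q_j$, and put $Y=\sum_l\gamma_lZ_l(y)$. By (\ref{congruence}), modulo $1$,
$$
 Y\equiv\sum_{l,j}\frac{c_{l,j}Z_l(y)}{Q_j}\equiv\sum_{l,j}\frac{c_{l,j}}{Q_j}g_{l,j}(y).
$$
The function $\di\cdot$ has period $1$ and Lipschitz constant $1$. Therefore
$$
 \Big|\di Y-\Big\langle\sum_{l,j}a_{l,j}g_{l,j}(y)\Big\rangle\Big|\leq\eta.
$$
It remains to compute $\di Y$.

\emph{Products.} Let $r=\lceil\log(NG(wQ)^\Lambda)\rceil$. Beside the reader we run $N$ lanes, each of which treats $G$ groups in turn. A lane has a state $\vec z\in[0,1]^w$ and an accumulator, initially $0$. For group $l$, set $\vec z=(1,0,\dots,0)^T$. At step $t$, wait for the reader to produce $c=y_{i_t}(x)$, pause it, and replace $\vec z$ by
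$$
 \frac{M^l_{t,0}}{wQ}\,\sigma(\vec z-c)+\frac{M^l_{t,1}}{wQ}\,\sigma(\vec z+c-1)=\frac{M^l_{t,c}}{wQ}\,\vec z.
$$
Here scalars are added to each coordinate. The matrix entries lie in $[0,1/w]$, so the new state is in $[0,1]^w$. The update takes two layers with $\mathcal O(w^2)$ parameters per lane. After $\Lambda$ steps, the first coordinate is $Z_l/(wQ)^\Lambda$. Add it to the accumulator with weight $\gamma_l(wQ)^\Lambda2^{-r}\leq1$.

\emph{Decoding.} After $\mathcal O(G\Lambda\beta)$ layers, the sum of the $N$ accumulators is $2^{-r}Y\in[0,1]$. Lemma \ref{wave}(a) gives $\di Y$ in $\mathcal O(r)$ further layers, and it keeps the output in $[0,1/2]$ for every input. By (\ref{logQ}), $r=\mathcal O(k\Lambda\log(2wK/\eta))$. This proves Lemma \ref{sumgate}.
\end{IEEEproof}

\section*{Appendix B: Proofs of Theorems \ref{shallow} and \ref{dictionary}}

A circuit means a Boolean circuit with NOT gates and with AND and OR gates of fan-in two. We need three known facts.

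\begin{lemma}\label{circuits}
(a) \cite{Barrington} A function computed by a circuit of depth $D$ has a program of width $5$ and length at most $4^D$.

(b) \cite{BCH} Circuits of depth $\mathcal O(\log B)$ compute the sum and the product of $B$ integers with $B$ bits, and the comparison, quotient and remainder of two such integers.

(c) \cite{Muroga} The intersection of $\{0,1\}^\nu$ with a halfspace is also cut out by an inequality whose coefficients are integers with $\mathcal O(\nu\log\nu)$ bits.
\end{lemma}

Fix $b\geq2$ and $\delta=1/(4d+4)$. For $X\in\Gamma:=\{0,\dots,2^{b-1}\}^d$, let
$$
 \xi(X)=2^{2-b}X-(1,\dots,1)\in\mathbb I^d.
$$
We say that $x\in\mathbb I^d$ is \emph{near} $X$ if $\|x-\xi(X)\|_\infty\leq2^{2-b}$. Let $\mathcal U$ be the set of $u\in[0,1)^d$ with $\lfloor2^bu\rfloor\in\Gamma$ and $\di{2^bu_i}\geq\delta$ for all $i$. On $\mathcal U$, Lemma \ref{wave}(b) computes each of the $db$ bits of $\lfloor2^bu\rfloor$.

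The next lemma removes the exceptional set. It is a variant of the shifted grids of \cite{Yarotsky,Lu}.

\begin{lemma}\label{glue}
Let $\psi$ be a bounded net of width $N'$ and depth $L'$, with at most $n'$ parameters per layer. Suppose that it carries its input through all layers and has values in $[0,1/2]$. Let $A\geq1$, and suppose that
$$
 |f(x)-A(\psi(u)-1/4)|\leq\varepsilon
$$
whenever $u\in\mathcal U$ and $x$ is near $\lfloor2^bu\rfloor$. Then $f$ is approximated within $\varepsilon$ on $\mathbb I^d$ by a bounded net with width $N'+\mathcal O(1)$, $\mathcal O(n')$ parameters per layer, and depth $\mathcal O(dL'+d^2(b+\log d)+\log A)$.
\end{lemma}

\begin{IEEEproof}
For $j=0,\dots,d$, define
$$
 u^j_i=\frac{x_i+1}4+\frac{j2^{-b}}{d+1},\qquad
 P_j=\frac1\delta\sum_{i=1}^d\sigma\big(2\delta-\di{2^bu^j_i}\big).
$$
Then $\lfloor2^bu^j\rfloor\in\Gamma$, and $x$ is near this point. If $u^j\notin\mathcal U$, then $P_j\geq1$. For fixed $i$, the numbers $2^bu_i^j$ are $4\delta$ apart modulo $1$, so at most one $j$ has $\di{2^bu_i^j}<2\delta$. Hence $P_j=0$ for some $j$.

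Let $H=\max_j\sigma(\psi(u^j)-P_j)$. The terms with $u^j\notin\mathcal U$ vanish. The other terms are at most $\psi(u^j)$, with equality for at least one of them. Thus $H$ lies between two values $\psi(u^j)$ with $u^j\in\mathcal U$, and $|f(x)-A(H-1/4)|\leq\varepsilon$.

We treat $j=0,\dots,d$ in turn, shifting the $d$ input registers between the rounds. Each $P_j$ takes $\mathcal O(d(b+\log d))$ layers and $\mathcal O(1)$ extra registers. The running maximum is updated by $\max\{a,c\}=a+\sigma(c-a)$. Finally, we multiply $\sigma(H-1/4)$ and $\sigma(1/4-H)$ by $A$ and subtract.
\end{IEEEproof}

\begin{lemma}\label{transfer}
Let $A\geq1$, $\|f\|_\infty\leq A/8$ and $\varepsilon'\leq A/8$. Let $F=\sum_{j=1}^{K'}a_jg_j$, where $a_j\in\mathbb R$ and each $g_j$ is computed from the $db$ bits of $X$ by a circuit of depth at most $D$. Suppose that $|f(x)-F(X)|\leq\varepsilon'$ whenever $x$ is near $X\in\Gamma$. If $Nk^2>K'$ and $0<\eta<1$, then $f$ is approximated within $\varepsilon'+\eta$ on $\mathbb I^d$ by a bounded net with width $d+\mathcal O(N)$, $\mathcal O(d+N)$ parameters per layer, and depth at most
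$$
 k\big(2^Ddb\log(2ANk/\eta)\big)^{\mathcal O(1)}.
$$
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{circuits}(a), each $g_j$ has a program of width $5$ and length at most $4^D$. By inserting identity steps, we give them a common schedule, consisting of $4^D$ passes over all $db$ bits. On $\mathcal U$, Lemma \ref{wave}(b) supplies a reader with $p=d+\mathcal O(1)$ and $\beta=\mathcal O(b+\log d)$ that retains $u$. We keep these $d$ registers up to the last layer.

On $\Gamma$ we have $|F|\leq A/4$. So $\Phi=1/4+F/A$ lies in $[0,1/2]$, and $\di\Phi=\Phi$. The constant $1/4$ is one more term, and we pad with zero terms up to $Nk^2$. Apply Lemma \ref{sumgate} to $\Phi$ with $G=k$ and accuracy $\eta/A$, and then apply Lemma \ref{glue}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{shallow}]
Let $\varepsilon'=\|f-h\|_\infty+\varepsilon/2$. If $\varepsilon'>1$, the zero net suffices. Otherwise choose $b=\mathcal O(\log(R/\varepsilon))$ such that $R2^{(2-b)v}\leq\varepsilon/2$, and put $F(X)=h(\xi(X))$. Then $|f(x)-F(X)|\leq\varepsilon'$ for $x$ near $X$.

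The point $\xi(X)$ is an affine function of the $\nu=db$ bits $y$ of $X$. So each neuron of $h$ is the indicator of a halfspace in $y$ times a polynomial of degree $s$ in $y$. Expanding the polynomials, we write $F$ as a real linear combination of $K'=K(\nu+1)^s$ Boolean functions. Each is the product of a halfspace indicator and at most $s$ bits. By Lemma \ref{circuits}(b) and (c), each has a circuit of depth $D=\mathcal O(\log\nu)$, whatever the weights of $h$ are.

Apply Lemma \ref{transfer} with $A=8$, $\eta=\varepsilon/2$ and $k=\lfloor\sqrt{K'/N}\rfloor+1$. That lemma puts no restriction on the coefficients. Since $\nu=\mathcal O(\lambda)$, $\lambda\geq2$ and $N\leq K$, the depth is at most $\lambda^{\mathcal O(1)}\sqrt{K/N}$. Multiplying by $\mathcal O(d+N)$ gives the bound on $n$. This proves Theorem \ref{shallow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{dictionary}]
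In this proof, constants depend on $q$. By induction, all terms $\phi_i$ in Definition \ref{elementary} are bounded by $(2dR)^{\mathcal O(1)}$. On arguments of this size, each operation is H\"older continuous with exponent $1/2$ and constant $(2dR)^{\mathcal O(1)}$. Hence errors of at most $\tau\leq1$, made in the input and in the result of each operation, change $\phi$ by at most
\begin{equation}\label{propagation}
 (2dR)^{\mathcal O(1)}\tau^{2^{-q}}.
\end{equation}

Let $b\geq\log(4dR)$. We claim that, on fixed-point numbers with $\mathcal O(b)$ bits, each operation can be done within $2^{-b}$ by a circuit of depth $\mathcal O(\log(db))$. For $\sigma$, for $1/(1+|t|)$ and for polynomials with rounded coefficients, this follows from Lemma \ref{circuits}(b). That lemma also evaluates univariate polynomials of degree $\mathcal O(b)$ whose coefficients have $b^{\mathcal O(1)}$ bits. The three remaining operations reduce to this case.

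For $\cos t$, compute $t/(2\pi)$ to $\mathcal O(b)$ bits, discard the integer part, and use $\mathcal O(b)$ Taylor terms of $\cos(2\pi\,\cdot)$. For $e^{-|t|}$, return $0$ if $|t|>b$, and otherwise use $\mathcal O(b)$ Taylor terms. For $\sqrt{|t|}$ with $t\neq0$, find the integer $e$ with $4^{-e}|t|\in[1/4,1)$ by testing the $\mathcal O(b)$ candidates in parallel. Then use $\mathcal O(b)$ terms of the binomial series at $1$ and multiply by $2^e$. This proves the claim.

Write $h=\sum_ja_j\phi^{(j)}$. Let $\tilde\phi^{(j)}(X)$ be the computed value of $\phi^{(j)}(\xi(X))$, and put $F=\sum_ja_j\tilde\phi^{(j)}$. By (\ref{propagation}), we can choose $b=\mathcal O(\log(2dKR/\varepsilon))$ such that $|h(x)-F(X)|\leq\varepsilon/2$ for $x$ near $X$. In two's complement notation, a number is a linear combination of its bits. So $F$ is a linear combination of $K'=\mathcal O(Kb)$ Boolean functions with circuits of depth $\mathcal O(\log(db))$.

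Apply Lemma \ref{transfer} to $f=h$ with $A=(2dKR)^{\mathcal O(1)}$, $\eta=\varepsilon/2$ and $k=\lfloor\sqrt{K'/N}\rfloor+1$. As before, this gives (\ref{size}) and proves Theorem \ref{dictionary}.
\end{IEEEproof}

\section*{Appendix C: Proofs of Theorem \ref{lower} and Corollary \ref{variation}}

\begin{IEEEproof}[Proof of Lemma \ref{capacity}]
Delete repeatedly all neurons without a nonzero outgoing weight. Either the net is constant, or at most $n$ hidden neurons remain and no layer is empty. So the widths and the positions of the parameters can be chosen in $(2nd)^{\mathcal O(n)}$ ways.

A fixed architecture with $\mathcal O(n)$ parameters and depth $L$ has pseudo-dimension $\mathcal O(nL\log(2n))$ \cite{BHLM}. Thus $\mathcal G_V$ is a union of $2^{C_d'V}$ classes, each of pseudo-dimension at most $C_d'V$. If it pseudo-shatters $J\geq C_d'V$ points, Sauer's lemma gives $2^J\leq(2eJ/(C_d'V))^{C_d'V}$. Hence $J\leq C_dV$.

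In a fixed architecture with parameters in $[-2,2]$, changing each parameter by at most $\tau$ changes the output by at most $\tau(L+1)(2n)^{L+1}$, by induction over the layers. A grid in the parameter space gives the covering bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
(a) Take $K$ equally spaced points from $-1$ to $1$. For each choice of values $\pm1$ at them, the piecewise linear interpolant is $(1,K)$-smooth and belongs to $\mathcal S_{K,1}$. If all $2^K$ interpolants are at distance less than $1$ from $\mathcal G_V$, then $\mathcal G_V$ shatters the points. Lemma \ref{capacity} then gives $K=\mathcal O(V)$, which proves (a).

(b) We turn small nets into a satisfiability test by batch evaluation, following the scheme of Williams \cite{Williams}. Let $K=2^r$. Index the coordinates of $x$ by the clauses $c$ with at most $\kappa$ literals in $r$ variables, including the empty clause. Then $d\leq(2r+1)^\kappa$. Define
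$$
 h_{r,\kappa}(x)=\sum_{a\in\{0,1\}^r}\sigma\Big(1-\sum_{c:\ a\ \mathrm{violates}\ c}x_c\Big).
$$
If $x$ is the indicator vector of a set of clauses, then $h_{r,\kappa}(x)$ is the number of assignments satisfying all of them.

Suppose that (b) fails for some $\theta$. Then, for each $\kappa$ and all large $r$, some net with parameters in $[-K,K]$ and $UL<K^{1-\theta}$ approximates $h_{r,\kappa}$ within $1/4$. For large $r$, all its widths and $d$ are at most $K$. So its values, and its sensitivity to rounding errors, are at most $K^{\mathcal O(L)}$. Fixed-point arithmetic with $B=\mathcal O(L\log K)$ bits therefore evaluates it with error less than $1/4$. Comparing the result with $1/2$ decides satisfiability.

By \cite{LR}, there is an integer $J=J(\theta)$ such that a $\Delta\times\Delta$ matrix can be multiplied by a $\Delta\times\Delta^J$ matrix in $\mathcal O(\Delta^{J+1+\theta/2})$ arithmetic operations. This is achieved by recursive use of a fixed bilinear algorithm over $\mathbb Q$. After clearing denominators, all intermediate integers have $\mathcal O(B+\log\Delta)$ bits. With fast integer arithmetic, each operation costs $LK^{o(1)}$ gates when $\Delta\leq K$.

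Now take a formula with $\nu$ variables, and put $r=\lfloor\nu/(J+1)\rfloor$. Substituting all values of the last $\nu-r$ variables gives $M=2^{\nu-r}\geq K^J$ inputs $x$, at a cost of $MK^{o(1)}$ gates. We evaluate the net on all of them together. With $\Delta_\ell=\max\{d_{\ell-1},d_\ell\}$, layer $\ell$ takes $\mathcal O(M\Delta_\ell^{1+\theta/2})$ operations. Including the output layer, $\sum_\ell\Delta_\ell\leq2U+d+1$. So the total number of gates is at most
$$
 M\,UL\,K^{\theta/2+o(1)}\leq2^\nu K^{-\theta/2+o(1)}.
$$
This is $\mathcal O(2^{(1-\gamma)\nu})$ with $\gamma=\theta/(3J+3)$. Since $\gamma$ does not depend on $\kappa$, Assumption \ref{seth} is contradicted. This proves Theorem \ref{lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{variation}]
Constants depend on $d$ and $s$. We use two known results. First, each $f\in\mathcal V_s$ is approximated uniformly within $\mathcal O(K^{-\alpha_s})$ by an element of $\mathcal V_s$ whose measure has at most $K$ atoms. This is the theorem of \cite{SiegelZ}, applied on the ball of radius $2$ to the positive and negative parts of $\mu$. Second, the $\varepsilon$-entropy of $\mathcal V_s$ in $L^2(\mathbb B^d)$ is at least $c\varepsilon^{-1/\alpha_s}$ for small $\varepsilon$ \cite{SiegelXu}.

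For the upper bound, put $\ell=(\log n)^{C_1}$, $k=\lfloor L/\ell\rfloor$, $N=\lfloor n/L\rfloor$ and $K=Nk^2$. Then $nL/(8\ell^2)\leq K\leq n^2$. Apply Theorem \ref{dictionary} to the $K$-term approximant with $\varepsilon=n^{-2\alpha_s}$. Here $\lambda=\mathcal O(\log n)$, so $\lambda^C\leq\ell$ if $C_1$ is large. The net has depth at most $k\ell\leq L$, at most $Nk\ell\leq n$ parameters, and error $\mathcal O(K^{-\alpha_s})$.

For the lower bound, let $V=nL\log(2n)$. Functions in $\mathcal V_s$ are bounded by $3^s$, so we may truncate the nets at this level. A class of $[0,1]$-valued functions of pseudo-dimension $P$ has $\varepsilon$-covering number at most $e(P+1)(2e/\varepsilon)^P$ in $L^1$ of any probability measure \cite{Haussler}. By Lemma \ref{capacity}, the truncated nets thus have $L^2$ entropy $\mathcal O(V\log(1/\varepsilon))$. If they approximate $\mathcal V_s$ within a small $\varepsilon$, then $\varepsilon^{-1/\alpha_s}=\mathcal O(V\log(1/\varepsilon))$. Hence $\varepsilon\geq c(V\log V)^{-\alpha_s}$, and $\log V=\mathcal O(\log n)$.
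\end{IEEEproof}

\section*{Appendix D: Proof of Theorem \ref{composite}}

We need programs whose length is linear in the number of inputs. The use of residues for this purpose goes back to \cite{ST}.

\begin{lemma}\label{linearprogram}
Let $z$ be an affine function of $\nu$ bits with integer coefficients, and let $B\geq2$. Each binary digit of $\sigma(z)$ is computed, on all inputs with $|z|<2^{B-2}$, by a program of width $B^{\mathcal O(1)}$ whose schedule consists of $B^{\mathcal O(1)}$ passes over the $\nu$ bits.
\end{lemma}

\begin{IEEEproof}
The product of the first $B$ primes is at least $2^B$, so the residues of $z$ modulo these primes determine $z$. By the Chinese remainder formula and Lemma \ref{circuits}(b), a circuit of depth $\mathcal O(\log B)$ computes the required digit from the bits of the residues. Lemma \ref{circuits}(a) turns it into a program of width $5$ and length $B^{\mathcal O(1)}$.

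Replace each step of this program by one pass over the $\nu$ bits. During the pass, a counter with at most $(B+1)^2$ values accumulates the relevant residue. The last step of the pass also applies the original transition and resets the counter. The width is at most $5(B+1)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{composite}]
\emph{Rounding.} Round the parameters of $h$ toward zero to multiples of $2^{-b}$, and replace $x$ by $\xi(X)$, where $x$ is near $X$. This changes the output by at most $2^{-b}(2RS)^{\mathcal O(L_0)}$. It is at most $\varepsilon$ for a suitable $b=\mathcal O(L_0\log(2RS/\varepsilon))$.

Put $z_0=X$. For $1\leq\ell\leq L_0+1$, let $z_\ell$ be $2^{b(\ell+1)}$ times the pre-activation vector of layer $\ell$ in the rounded net. Then
$$
 z_{\ell+1}=\hat W_\ell\,\sigma(z_\ell)+\hat c_\ell
$$
with integer $\hat W_\ell$ and $\hat c_\ell$. Choose $B=\mathcal O(L_0b)$, with $B\geq b(L_0+2)$, such that all entries of $\hat W_\ell$, $\hat c_\ell$ and $z_\ell$ are less than $2^{B-2}$ in absolute value for all $X\in\Gamma$.

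\emph{Coding.} As in \cite{VYSwidth}, we store a layer in one register. For a vector $t$, let $[t]=\sum_it_i2^{-Bi}$, and put $e_\ell=[z_\ell+2^{B-2}]$. If the entries of $t$ are integers in $[0,2^{B-1})$, then $[t]\in[0,1/2)$ and
$$
 [t_2,t_3,\dots]=\di{2^B[t]},\qquad2^{-B}t_1=[t]-2^{-B}[t_2,t_3,\dots].
$$
Also, $2^{-B}\sigma(z_{\ell,i})=\sigma(2^{-B}t_i-1/4)$ for $t=z_\ell+2^{B-2}$. So, by Lemma \ref{wave}(a), a bounded net of constant width produces the numbers $\sigma(z_{\ell,i})$ from $e_\ell$ one after another, in $\mathcal O(B)$ layers each.

Call a hidden layer wide if $d_\ell>S^{3/4}$. The input and output layers are not called wide. The neighbors of a wide layer have width less than $S^{1/4}$, so they are not wide. For $u\in\mathcal U$ and $X=\lfloor2^bu\rfloor$, we compute $e_\ell$ exactly for all layers that are not wide. We obtain $e_0$ from the bits of $X$ by Lemma \ref{wave}(b). Suppose that $e_\ell$ is known. Since $[\cdot]$ is linear,
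\begin{equation}\label{code}
 e_{\ell+1}=[\hat c_\ell+2^{B-2}]+\sum_i[\hat W_{\ell,i}]\,\sigma(z_{\ell,i}),
\end{equation}
where $\hat W_{\ell,i}$ is the $i$-th column of $\hat W_\ell$. All coefficients in (\ref{code}) lie in $[-1,1]$.

\emph{Case 1: layer $\ell+1$ is not wide.} Evaluate (\ref{code}) term by term, with one accumulator for each sign. This takes constant width and $\mathcal O(d_\ell B)\leq\lambda_0^{\mathcal O(1)}S^{3/4}$ layers.

\emph{Case 2: layer $\ell+1$ is wide.} Put $H=d_\ell$, $K=d_{\ell+1}$ and $H'=d_{\ell+2}$. Then $H,H'<S^{1/4}<K$ and $KH'\leq S$. By (\ref{code}) at the next layer, $e_{\ell+2}$ is a linear combination of the constant $1$ and the $KB$ binary digits of $\sigma(z_{\ell+1})$. By Lemma \ref{linearprogram}, these have programs of width $B^{\mathcal O(1)}$ in the $HB$ bits of $\sigma(z_\ell)$. After padding, they have a common schedule of length $\Lambda=HB^{\mathcal O(1)}$.

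There is a reader with $p=\mathcal O(1)$ and $\beta=\mathcal O(B)$. In each pass, it unpacks a copy of $e_\ell$ and applies Lemma \ref{wave}(b), with $B$ digits and $\delta=1/2$, to the numbers $2^{-B}(\sigma(z_{\ell,i})+1/2)$. Apply Lemma \ref{sumgate} with $N=1$,
$$
 k=\big\lceil\sqrt{K/H'}\,\big\rceil,\quad G=\lceil(KB+1)/k\rceil,\quad\eta=2^{-BH'}/4.
$$
The net has width $\lambda_0^{\mathcal O(1)}$ and depth at most
$$
 \lambda_0^{\mathcal O(1)}H(G+kH')\leq\lambda_0^{\mathcal O(1)}H\sqrt{KH'}\leq\lambda_0^{\mathcal O(1)}S^{3/4}.
$$
Its output $\hat e$ is within $\eta$ of $\di{e_{\ell+2}}=e_{\ell+2}$. Let $e'=\hat e+\eta$. The number $2^{BH'}e'$ exceeds the integer $2^{BH'}e_{\ell+2}$ by an amount in $[0,1/2]$. Hence
$$
 e_{\ell+2}=e'-2^{-BH'}\di{2^{BH'}e'},
$$
which takes $\mathcal O(BH')$ further layers.

\emph{Conclusion.} After at most $L_0+1$ such steps, we have $e_{L_0+1}=1/4+2^{-B}z_{L_0+1}$. Apply the map $T/2$ from the proof of Lemma \ref{wave}. It leaves this value unchanged and puts the output in $[0,1/2]$ for every input. Add $d$ registers that carry $u$. Lemma \ref{glue} with $A=2^{B-b(L_0+2)}$ now proves Theorem \ref{composite}.
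\end{IEEEproof}

\section*{Appendix E: Proof of Theorem \ref{learning}}

We use the following oracle inequality. It follows from \cite[Theorem 11.4]{Gyorfi} as in the proof of \cite[Theorem 11.5]{Gyorfi}.

\begin{lemma}\label{oracle}
Let $f_D$ minimize the empirical squared loss over a set $\mathcal H$ of functions with values in $[-1,1]$. Then
$$
 \mathbf E\|f_D-f_\rho\|_\rho^2\leq2\inf_{f\in\mathcal H}\|f-f_\rho\|_\rho^2
 +C\,\frac{1+\log\mathcal N(\frac1{80m},\mathcal H)}m,
$$
where $C$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{learning}]
Let $h\in\Sigma_{K,q,R}$. Theorem \ref{dictionary} gives $\tilde h\in\mathcal H_{n,L}$ with $\|h-\tilde h\|_\infty\leq1/(2m)$. Since $|f_\rho|\leq1$,
$$
 \|\pi\tilde h-f_\rho\|_\rho^2\leq2\|h-f_\rho\|_\rho^2+m^{-2}.
$$
Truncation does not increase covering numbers, and $nL\leq K\lambda^{2C}$ with $\lambda\leq2d\log(4Rm)$. So Lemma \ref{capacity} gives
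$$
 \log\mathcal N\big(1/(80m),\pi\mathcal H_{n,L}\big)\leq K\big(d\log(4Rm)\big)^{\mathcal O(1)}.
$$
Insert both bounds into Lemma \ref{oracle} and use $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. This proves Theorem \ref{learning}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Barrington} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. J. Comput. Syst. Sci., 38: 150-164, 1989.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res., 20(63): 1-17, 2019.

\bibitem{BMM} P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput., 10: 2159-2173, 1998.

\bibitem{BCH} P. W. Beame, S. A. Cook, and H. J. Hoover. Log depth circuits for division and related problems. SIAM J. Comput., 15: 994-1003, 1986.

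\bibitem{BGKP} H. B\"olcskei, P. Grohs, G. Kutyniok, and P. Petersen. Optimal approximation with sparsely connected deep neural networks. SIAM J. Math. Data Sci., 1: 8-45, 2019.

\bibitem{BV} Z. Brakerski and V. Vaikuntanathan. Lattice-based FHE as secure as PKE. ITCS, 2014.

\bibitem{Daub} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. Constr. Approx., 55: 127-172, 2022.

\bibitem{Eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

\bibitem{Gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. A Distribution-Free Theory of Nonparametric Regression. Springer, 2002.

\bibitem{Han} Z. Han, S. Yu, S. B. Lin, and D. X. Zhou. Depth selection for deep ReLU nets in feature extraction and generalization. arXiv:2004.00245, 2020.

\bibitem{Hanin} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. Mathematics, 7: 992, 2019.

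\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. J. Combin. Theory Ser. A, 69: 217-232, 1995.

\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci., 62: 367-375, 2001.

\bibitem{LR} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci., 23: 171-185, 1983.

\bibitem{Lu} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 53: 5465-5506, 2021.

\bibitem{MaYang} S. Ma and Y. Yang. Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020, 2026.

\bibitem{Muroga} S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. J. Franklin Inst., 271: 376-418, 1961.

\bibitem{Nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

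\bibitem{Parhi} R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inform. Theory, 69: 1125-1140, 2023.

\bibitem{Safran} I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{Siegel23} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res., 24, 2023.

\bibitem{SiegelZ} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. Constr. Approx., 2025.

\bibitem{SiegelXu} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math., 24: 481-537, 2024.

\bibitem{ST} R. K. Sinha and J. S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. J. Comput. Syst. Sci., 55: 373-384, 1997.

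\bibitem{SV} N. P. Smart and F. Vercauteren. Fully homomorphic SIMD operations. Des. Codes Cryptogr., 71: 57-81, 2014.

\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

\bibitem{VYSmem} G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

\bibitem{VYSwidth} G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. COLT, 2022.

\bibitem{Williams} R. Williams. Nonuniform ACC circuit lower bounds. J. ACM, 61(1), 2014.

\bibitem{Yarotsky} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. NeurIPS, 2020.

\end{thebibliography}
\end{document}
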